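# Optimized Thin Sets Are Thinner: Minimax Learning of Least-Cost Submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The benchmark rate for estimating the integral of an $s$-smooth regression function on $\mathbb R^d$ over a given $m$-dimensional submanifold is $n^{-s/(2s+d-m)}$. We ask what happens when the submanifold is chosen to minimize that integral. For every $s>0$ and $1\le m<d$, we determine the minimax exponent both for estimating the minimum and for the regret of a selected submanifold. Up to logarithms, both rates are obtained by replacing $m$ with $m^*=\min\{m,\ ms/2,\ s+d/2\}$. When $m\ge3$ and $s<m$, the sieve plug-in estimator is polynomially suboptimal however it is tuned. The optimal exponent is attained by chaining sieve Riesz representers of different resolutions. The results on the minimum value also cover minimum cuts of arbitrary topology in dimension at most seven.

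## 1 Introduction

Thin sets are often chosen by a decision maker. A toll cordon, a barrier or a border is placed where it is cheapest, and the local cost $h_0$ must be learned from data. The total cost of an $m$-dimensional set $\mathcal M\subset\mathbb R^d$ is the submanifold integral
$$L_{\mathcal M}(h_0):=\int_{\mathcal M}h_0\,d\mathcal H^m .$$
For a given $\mathcal M$ and a regression function of Hölder smoothness $s$, Chen and Gao (2025) prove the lower bound $n^{-s/(2s+d-m)}$ and attain it when $s>m/2$. They extend the lower bound to a class of nonlinear functionals whose derivative is a submanifold integral.

We study the optimized integral
$$\Theta(h_0):=\inf_{\mathcal M}L_{\mathcal M}(h_0)$$
over a nonparametric family of submanifolds, and the regret $L_{\widehat{\mathcal M}}(h_0)-\Theta(h_0)$ of a selected member. The envelope theorem suggests that the derivative of $\Theta$ is the integral over the optimal set, so that $m$ dimensions should again be saved. Does this saving survive the optimization?

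In general only part of it does. Define
$$
r_n:=\max\Big\{\rho_n,\ n^{-\frac{2s}{2s+d}}\Big\},\qquad
\rho_n:=\begin{cases}n^{-\frac{s}{2s+d-ms/2}},&s<2,\\[2pt] (\log n/n)^{\frac{s}{2s+d-m}},&s\ge2.\end{cases}\tag{1}
$$
Apart from the logarithm,
$$r_n=n^{-\frac{s}{2s+d-m^*}},\qquad m^*:=\min\Big\{m,\ \frac{ms}{2},\ s+\frac d2\Big\}.$$

For Lipschitz graphs in a box, we show that the minimax regret is of order $r_n$. The only exception is the line $s(m-2)=d$, $s\le 2$, where our upper bound has an extra factor $\log^2n$. The minimax error for the value $\Theta(h_0)$ is $r_n$ up to logarithms for all $(s,m,d)$. The design density may be unknown if $s>m/2$ or $m\le3$. Otherwise we take it to be known.

Two phenomena appear only for sets of higher dimension. If $m\ge3$ and $s<m$, the sieve plug-in estimator cannot attain the optimal exponent. If $d<2m-4$, there is a third regime, $d/(m-2)<s<m-d/2$, in which the rate does not depend on $m$. The table compares exponents of $n^{-1}$. Its last column is what uniform estimation of $h_0$ would give.

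| $(d,m,s)$ | Given set | Optimized set | Plug-in, at best | Sup-norm bound |
|---|---|---|---|---|
| $(3,2,1)$ | $1/3$ | $1/4$ | $1/4$ | $1/5$ |
| $(4,3,1)$ | $1/3$ | $2/9$ | $1/5$ | $1/6$ |
| $(4,3,2)$ | $2/5$ | $2/5$ | $1/3$ | $1/4$ |
| $(7,6,2)$ | $2/5$ | $4/11$ | $2/9$ | $2/11$ |

The intuition for $m^*$ is as follows. A bump in $h_0$ of height $b^s$, normal width $b$ and tangential length $\ell\ge b$ cannot be reliably detected when $nb^{2s+d-m}\ell^m\asymp1$. Bending the set toward it by $\delta\le b$ saves $b^{s-1}\delta$ per unit area and adds relative area $\delta^2/\ell^2$. The best net saving is $\ell^2b^{2s-2}$, provided $\ell\le b^{1-s/2}$. The two ends of this range of $\ell$ give $s+d/2$ and $ms/2$.

### Related Literature

The closest work is Chen and Gao (2025). The unknown submanifolds that they and Chen, Chen and Gao (2025) estimate are level sets, which are determined point by point. Ours solve a variational problem and need not be unique.

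For curves, Sajama and Orlitsky (2005) bound the error of plug-in estimators of density-based distances, and Taupin (2026) estimates conformal metrics from point clouds. García Trillos, Murray and Thorpe (2020) give convergence rates for Cheeger cuts of data clouds. Arias-Castro et al. (2008) study the detection of a path hidden in noise. We know of no earlier minimax rates for least-cost submanifolds of general dimension.

Several of our tools are borrowed. The balance between bending and pinning described above is familiar from Larkin (1970). Our reverse Poincaré inequality is of Caccioppoli type, and we iterate it in the way Ladyzhenskaya (1982) bounds the dimension of attractors. Chaining is used to construct procedures by Gaillard and Gerchinovitz (2015), and elimination over sets of near-minimizers by Koltchinskii (2010). The moment-matching method comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and its one-sided form from Juditsky and Nemirovski (2002).

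**Organization of the Paper.** Section 2 describes the model and two examples. Section 3 states the lower bounds, and Section 4 constructs the estimators. All proofs are in the Appendix.

## 2 Setup and Examples

### 2.1 Setup

Let $\mathcal X=[-3,3]^d$, $\mathcal X_0=[-2,2]^d$, $Q=[0,1]^m$, $q=d-m$ and $\sigma=s\wedge2$. Fix $R\ge2$. The Hölder ball $\Lambda^s_R(\mathcal X)$ consists of the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $R$, with those of top order being Hölder of exponent $s-\lceil s\rceil+1$ and constant $R$. Put
$$\mathcal F:=\{h\in\Lambda_R^s(\mathcal X):h\ge1/2\}.$$

**Assumption 1 (Sampling).** The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d., with $Y_i=h_0(X_i)+\epsilon_i$ and $h_0\in\mathcal F$. The density $p_0$ of $X_i$ lies between two positive constants on its support $\mathcal X$. Given $X_i$, the error $\epsilon_i$ is centered and sub-Gaussian with a bounded variance proxy.

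Let $\Sigma$ be either $Q$ or a compact $m$-dimensional $C^1$ submanifold of $\mathbb R^d$ without boundary. For an injective Lipschitz map $\gamma:\Sigma\to\mathcal X_0$, the area formula gives
$$L_\gamma(h):=L_{\gamma(\Sigma)}(h)=\int_\Sigma h(\gamma(y))\,\mathcal J_\gamma(y)\,dy,\qquad \mathcal J_\gamma:=\det(\nabla\gamma^{\mathsf T}\nabla\gamma)^{1/2}.$$

**Assumption 2 (Admissible Sets).** The admissible family is a finite union of *charts*. A chart is a convex set of maps $\Sigma\to\mathcal X_0$, with $\Sigma$ depending on the chart, such that for some constant $A$ and all members $\gamma,\gamma'$:

(i) $A^{-1}|y-y'|\le|\gamma(y)-\gamma(y')|\le A|y-y'|$ for all $y,y'\in\Sigma$;

(ii) $\mathcal J_\gamma+\mathcal J_{\gamma'}-2\mathcal J_{(\gamma+\gamma')/2}\ge A^{-1}|\nabla(\gamma-\gamma')|^2-A|\gamma-\gamma'|^2$ almost everywhere.

Condition (ii) concerns the area element only. The cost $\gamma\mapsto L_\gamma(h_0)$ may be nonconvex and may have a continuum of minimizers.

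Write $\Theta(h)=\inf_\gamma L_\gamma(h)$ and $\bar L=\sup_{\gamma,\,h\in\mathcal F}L_\gamma(h)$. The minimax risks are
$$
\mathsf R_n^{\rm val}:=\inf_{\hat\theta}\sup_{h_0\in\mathcal F}\mathbb E|\hat\theta-\Theta(h_0)|,\qquad
\mathsf R_n^{\rm reg}:=\inf_{\hat\gamma}\sup_{h_0\in\mathcal F}\mathbb E\big[L_{\hat\gamma}(h_0)-\Theta(h_0)\big].
$$
The positive constants $c,C$ depend only on $s,d,m,R$, the admissible family and the bounds in Assumption 1. All statements are for sufficiently large $n$. The symbol $\|\cdot\|$ denotes the $L^2(\Sigma)$ norm.

### 2.2 Motivating Examples

**Example 1 (Graphs in a Box).** Write $x=(y,z)\in\mathbb R^m\times\mathbb R^q$. Admit all maps $\gamma(y)=(y,u(y))$ for which $u:Q\to[0,1]^q$ has Lipschitz constant at most $A_0>0$, and write $L_u$ for $L_\gamma$.

If $q=1$ or $m=1$, then $\mathcal J_\gamma=(1+|\nabla u|^2)^{1/2}$, so this is a chart for every $A_0$. Otherwise we take $A_0$ small. This suffices because the Hessian of $P\mapsto\det(I+P^{\mathsf T}P)^{1/2}$ at zero is the identity. Convex subfamilies, such as those with prescribed boundary values, are also charts.

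**Example 2 (Cheapest Cordon).** Let $\Omega_0,\Omega_1$ be compact domains with smooth boundaries, with $\Omega_0\subset\operatorname{int}\Omega_1$ and $\Omega_1\subset\mathcal X_0$. Take $m=d-1$ and
$$\Theta(h)=\inf\Big\{\int_{\partial^*E}h\,d\mathcal H^{d-1}:\ \Omega_0\subset E\subset\Omega_1,\ E\text{ of finite perimeter}\Big\},$$
where $\partial^*E$ is the reduced boundary. This is a continuous minimum cut problem, with no restriction on smoothness or topology. Appendix A reduces it to Assumption 2 when $d\le7$.

## 3 Minimax Rate of Estimation: Lower Bounds

In this section the family is that of Example 1, the design is uniform, and the errors are $\mathcal N(0,1)$ and independent of the design.

### 3.1 For the Regret and the Value

**Theorem 1 (Lower Bound for the Regret).** *For all $s>0$ and $1\le m<d$, we have $\mathsf R_n^{\rm reg}\ge c\,r_n$.*

**Theorem 2 (Lower Bound for the Value).** *For all $s>0$ and $1\le m<d$, we have $\mathsf R_n^{\rm val}\ge c\,r_n/\log^4n$. If $s\ge2$, we also have $\mathsf R_n^{\rm val}\ge c\rho_n$.*

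The first bound in Theorem 2 uses optimal sets that touch a wall of the box. We do not determine the rate for the value when contact with the constraints is ruled out in advance.

### 3.2 For the Plug-In Estimator

Let $\varphi$ be a compactly supported $C^2$ tensor-product Daubechies scaling function whose translates reproduce polynomials of degree $\lceil s\rceil\vee2$ (Daubechies, 1992). The sieve of resolution $b$ has projection kernel
$$K_b(x,x'):=b^{-d}\sum_{k\in\mathbb Z^d}\varphi(x/b-k)\varphi(x'/b-k).$$
For $x\in\mathcal X_0$ and small $b$, put
$$\Pi_bh(x):=\int K_b(x,x')h(x')\,dx',\qquad \hat h_b(x):=\frac1n\sum_{i=1}^n\frac{K_b(x,X_i)Y_i}{p_0(X_i)}.$$

**Proposition 1 (Limit of Plug-In Estimation).** *There is $\bar b>0$ such that, for every $b\in[n^{-1/d},\bar b]$,*
$$\sup_{h_0\in\mathcal F}\mathbb E|\Theta(\hat h_b)-\Theta(h_0)|\ \ge\ c\Big(b^s+\frac1{nb^d}\Big)\ \ge\ c\,n^{-\frac{s}{s+d}}.$$

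The term $1/(nb^d)$ arises because the fitted set bends to follow the noise. The bound is polynomially larger than $r_n$ exactly when $m^*>s$, that is, when $m\ge3$ and $s<m$.

## 4 Rate-Optimal Estimation

Assumptions 1 and 2 are maintained in this section. Set $\bar r_n=r_n\log^2n$ if $s(m-2)=d$ and $s\le2$, and set $\bar r_n=r_n$ otherwise. We also impose the following condition.

**Assumption 3 (Design).** The density $p_0$ is known, or $s>m/2$, or $m\le3$.

### 4.1 The Size of the Set of Near-Minimizers

Let $S_t(h):=\{\gamma:L_\gamma(h)\le\Theta(h)+t\}$.

**Lemma 1 (Reverse Poincaré Inequality).** *If $h\in\mathcal F$ and $\gamma,\gamma'\in S_t(h)$ belong to the same chart, then*
$$\|\nabla(\gamma-\gamma')\|^2\le C\big(t+\|\gamma-\gamma'\|^{\sigma}\big).$$

We use a sequence of tangential scales $\ell_j$ and sieve resolutions $b_j$. Put $b_0=\rho_n^{1/s}$. Let $\ell_0=b_0^{1-s/2}$ if $s<2$, and $\ell_0=(\log n)^{-1/m}$ if $s\ge2$. Define
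$$\ell_j:=2^{-j}\ell_0,\qquad H_j:=\ell_j^{-m},\qquad b_j:=(H_j/n)^{1/(2s+q)}.\tag2$$
The two definitions of $b_0$ agree.

Let $b_*=n^{-1/(2s+d)}$, and let $J$ be the last index with $\ell_J\ge b_*$. Then $J\le C\log n$ and $b_J\asymp\ell_J\asymp b_*$. For $j\le J$ we have $b_j\le\ell_j$ and $H_j\ge\log n$.

**Lemma 2 (Partitions).** *Let $h\in\mathcal F$ and $\rho_n\le t\le8\bar L$. There are nested partitions $\mathcal P_0,\dots,\mathcal P_J$ of $S_t(h)$ with $\log|\mathcal P_j|\le CH_j$, such that each cell lies in one chart and any $\gamma,\gamma'$ in the same cell of $\mathcal P_j$ satisfy*
$$\|\gamma-\gamma'\|\le\sqrt t\,\ell_j,\qquad\|\nabla(\gamma-\gamma')\|\le C\sqrt t .$$

### 4.2 Chained Sieve Riesz Representers

Let $a_n=0$ if $p_0$ is known, and $a_n=(\log^4n/n)^{s/d}$ otherwise. For bounded functions on $\mathcal X$ and $H\ge1$, define the norm
$$\mathcal N_H(f):=\|f\|_2\sqrt{H/n}+\|f\|_\infty H/n+a_n\|f\|_1 .$$

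**Lemma 3 (Linear Functionals).** *From a subsample of size $n/\lambda$, with $1\le\lambda\le C\log^2n$, one can compute a statistic $T(f)$ that is linear in $f$ and satisfies*
$$\mathbb P\Big(\Big|T(f)-\int fh_0\Big|>C\lambda\,\mathcal N_H(f)\Big)\le2e^{-H}$$
*for each $f$ and $H\ge1$. If $p_0$ is unknown, this holds conditionally on the design, on an event of probability at least $1-n^{-3}$ that does not depend on $f$ or $H$.*

The sieve Riesz representer of $L_\gamma$ with respect to Lebesgue measure is
$$v_{b,\gamma}(x'):=\int_\Sigma K_b(\gamma(y),x')\,\mathcal J_\gamma(y)\,dy,\qquad\text{so that}\quad\int v_{b,\gamma}h=L_\gamma(\Pi_bh).$$
Given a pilot function $\tilde h\in\mathcal F$ and a level $t$, partition $S_t(\tilde h)$ as in Lemma 2 and choose a point in each cell. Let $\pi_j\gamma$ be the chosen point of the cell of $\mathcal P_j$ containing $\gamma$. Define
$$
\hat L_\gamma:=T(v_{b_0,\pi_0\gamma})+\sum_{j=1}^JT\big(v_{b_j,\pi_j\gamma}-v_{b_j,\pi_{j-1}\gamma}\big)+T\big(v_{b_J,\gamma}-v_{b_J,\pi_J\gamma}\big).\tag3
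$$
Since $b_j$ increases with $j$, finer features of the set are evaluated with coarser sieves. There are more of these features to choose from, so their noise must be damped more.

**Proposition 2 (Uniform Accuracy).** *Let $\tilde h,h_0\in\mathcal F$ and $\bar r_n\le t\le8\bar L$. There is a constant $C_0$ such that, with probability at least $1-n^{-2}$,*
$$\sup_{\gamma\in S_t(\tilde h)}|\hat L_\gamma-L_\gamma(h_0)|\le C_0\lambda\sqrt{t\,\bar r_n}.$$

The pilot need not be close to $h_0$. It only certifies that the candidate set is small.

### 4.3 Minimax Rate-Optimal Estimation and Selection

Let $\mathcal F_n\subset\mathcal F$ be a finite $1/n$-net in the sup norm. Let $\mathcal G_n$ contain one element of $S_{1/n}(h)$ for each $h\in\mathcal F_n$. For a large constant $B$, put $t_k=4^kB\bar r_n$, and let $\bar k$ be the first index with $t_{\bar k}\ge\bar L$. Form disjoint subsamples of sizes $\lfloor n/(2(k+1)^2)\rfloor$, $0\le k\le\bar k$.

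Start with $\mathcal A_{\bar k}=\mathcal G_n$. For $k=\bar k,\dots,0$:

1. Choose $\tilde h\in\mathcal F_n$ with $\mathcal A_k\subset S_{2t_k}(\tilde h)$. If there is none, stop and return $\hat\theta=0$ and any admissible $\hat\gamma$.
2. Compute (3) from subsample $k$, with pilot $\tilde h$ and level $2t_k$.
3. Keep $\mathcal A_{k-1}:=\{\gamma\in\mathcal A_k:\hat L_\gamma\le\min_{\mathcal A_k}\hat L+t_k/8\}$.

Let $\hat\gamma$ minimize $\hat L$ over $\mathcal A_0$ at the last stage. Let $\hat\theta$ be that minimum, truncated to $[0,\bar L]$.

**Theorem 3 (Upper Bound).** *Under Assumptions 1–3,*
$$\sup_{h_0\in\mathcal F}\mathbb E\Big[\,|\hat\theta-\Theta(h_0)|+L_{\hat\gamma}(h_0)-\Theta(h_0)\Big]\le C\bar r_n .$$
*In the setting of Section 3, it follows that for all $s>0$ and $1\le m<d$,*
$$c\,r_n\le\mathsf R_n^{\rm reg}\le C\bar r_n,\qquad c\,r_n/\log^4n\le\mathsf R_n^{\rm val}\le C\bar r_n .$$

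**Corollary 1 (Minimum Cuts).** *In Example 2 with $2\le d\le7$, both minimax risks are at most $C\bar r_n$ under Assumptions 1 and 3. Suppose further that $\Omega_0$ is convex and $Q\times[-1,0]\subset\Omega_0\subset\{z\le0\}$. Then, with uniform design and standard normal errors, $\mathsf R_n^{\rm val}\ge c\,r_n/\log^4n$.*

The procedure uses $s$, $R$ and the constants in Assumption 1. It searches over large finite sets, and we make no claim about its computational efficiency.

## References

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.

Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

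Chen, X., Chen, Z. and Gao, W. Y. (2025). Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607.

Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM.

Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. *COLT*.

García Trillos, N., Murray, R. and Thorpe, M. (2020). From graph cuts to isoperimetric inequalities: Convergence rates of Cheeger cuts on data clouds. arXiv:2004.09304.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* 30.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

Koltchinskii, V. (2010). Rademacher complexities and bounding the excess risk in active learning. *J. Mach. Learn. Res.* 11.

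Ladyzhenskaya, O. A. (1982). Finite-dimensionality of bounded invariant sets for Navier–Stokes systems and other dissipative systems. *Zap. Nauchn. Sem. LOMI* 115.

Larkin, A. I. (1970). Effect of inhomogeneities on the structure of the mixed state of superconductors. *Sov. Phys. JETP* 31.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Sajama and Orlitsky, A. (2005). Estimating and computing density based distance metrics. *ICML*.

Tamanini, I. (1984). *Regularity Results for Almost Minimal Oriented Hypersurfaces in $\mathbb R^n$*. Quaderni del Dipartimento di Matematica, Università di Lecce.

Taupin, J. (2026). Estimation of conformal metrics. arXiv:2602.16466.

# Appendix

## A Geometry of Near-Minimizers

**Proof of Lemma 1.** Let $w=\gamma-\gamma'$ and $\bar\gamma=(\gamma+\gamma')/2$. Write $h_1,h_2,\bar h$ for $h\circ\gamma$, $h\circ\gamma'$, $h\circ\bar\gamma$, and label the Jacobians in the same way. Then
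$$
\begin{aligned}
h_1\mathcal J_1+h_2\mathcal J_2-2\bar h\bar{\mathcal J}
={}&\bar h(\mathcal J_1+\mathcal J_2-2\bar{\mathcal J})+(h_1+h_2-2\bar h)\bar{\mathcal J}\\
&+\sum_{i=1}^2(h_i-\bar h)(\mathcal J_i-\bar{\mathcal J}).
\end{aligned}
$$
The first term is at least $c|\nabla w|^2-C|w|^2$ by Assumption 2(ii). The second involves a second difference of $h$, so it is at least $-C|w|^\sigma$. The Jacobian is the Euclidean norm of the vector of $m\times m$ minors, so it is Lipschitz on bounded sets. Hence the last sum is at least $-C|w|^{s\wedge1}|\nabla w|$.

Since $w$ is bounded and $2(s\wedge1)\ge\sigma$, Young's inequality bounds the total below by $c|\nabla w|^2-C|w|^\sigma$. The integral of the left side is at most $2t$, because $\bar\gamma$ is admissible. Jensen's inequality gives $\int|w|^\sigma\le C\|w\|^\sigma$, which completes the proof. ∎

**Proof of Lemma 2.** We use the theorem of Birman and Solomyak (1967): a ball of radius $\varrho$ in $H^1(\Sigma;\mathbb R^d)$ can be covered by $\exp\{C(\varrho/\delta)^m\}$ sets of $L^2$-diameter at most $\delta$. For a compact manifold this follows from the case of a cube by using finitely many coordinate patches.

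Put $\delta_j=2^{-j}\sqrt t\,\ell_0$ for all integers $j$. Choose $j_0\le0$ so that $\delta_{j_0}\asymp1$ exceeds the diameter of every chart. Then $|j_0|\le C\log n$. Let $\mathcal P_{j_0}$ divide $S_t(h)$ according to charts.

Suppose that the cells of $\mathcal P_{j-1}$ have diameter at most $2\delta_j$. By Lemma 1, each lies in an $H^1$-ball of radius $C(\sqrt t+\delta_j^{\sigma/2})$. It can therefore be split into at most
$$\exp\big\{C(\sqrt t/\delta_j)^m+C\delta_j^{-m(1-\sigma/2)}\big\}$$
cells of diameter at most $\delta_j$. This defines $\mathcal P_j$. Summing the exponents gives, for $0\le j\le J$,
$$\log|\mathcal P_j|\le C\big\{H_j+\delta_j^{-m(1-\sigma/2)}+\log n\big\}.\tag4$$

For $j\ge0$ we have $\delta_j^\sigma\le t$. This is clear if $s\ge2$, and for $s<2$ it follows from $\delta_0^s=t^{s/2}\rho_n^{1-s/2}\le t$. Thus $\delta_j^{-m(1-\sigma/2)}\le(\sqrt t/\delta_j)^m=H_j$, and (4) is at most $CH_j$. The same inequality and Lemma 1 give the gradient bound. ∎

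**Lemma 4 (Reduction of Minimum Cuts to Charts).** *In Example 2 with $d\le7$, there is a finite union of charts that consists of admissible boundaries and contains a minimizer for every $h\in\mathcal F$.*

**Proof.** Write $\mathrm{Per}(E;B_r)$ for the perimeter of $E$ in an open ball of radius $r$. We use the following theorem of Tamanini (1984). Fix $\alpha\in(0,1]$ and $C,r_0>0$. Consider uniformly bounded sets satisfying
$$\mathrm{Per}(E;B_r)\le\mathrm{Per}(F;B_r)+Cr^{d-1+\alpha}\quad\text{whenever }E\triangle F\Subset B_r,\ r<r_0.\tag5$$
If $d\le7$, each such set has a representative with $C^1$ boundary. If $E_i\to E$ in $L^1$ within this class, then the boundaries converge in Hausdorff distance, and the outer normals converge along any convergent sequence of boundary points.

*Step 1: minimizers satisfy (5).* Minimizers exist by compactness and lower semicontinuity. Let $E$ be one, let $E\triangle F\Subset B_r$, and put $F'=(F\cup\Omega_0)\cap\Omega_1$, which is admissible.

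For a smooth domain $\Omega$ and $G\triangle\Omega\Subset B_r$, the divergence theorem applied to an extension of the normal gives $\mathrm{Per}(\Omega;B_r)\le\mathrm{Per}(G;B_r)+Cr^d$. Combining this with submodularity of the perimeter, once for each of $\Omega_0$ and $\Omega_1$, yields $\mathrm{Per}(F';B_r)\le\mathrm{Per}(F;B_r)+Cr^d$. By minimality of $E$ and the Hölder continuity of $h\ge1/2$,
$$(1-Cr^{s\wedge1})\,\mathrm{Per}(E;B_r)\le\mathrm{Per}(F;B_r)+Cr^d .$$
Taking $F=E\cup B_{r'}$ with $r'\uparrow r$ gives $\mathrm{Per}(E;B_r)\le Cr^{d-1}$. Hence (5) holds with $\alpha=s\wedge1$, uniformly over $\mathcal F$.

*Step 2: a chart around each minimizer.* Let $\Sigma=\partial E$. Choose a smooth outward unit vector field $\nu$ near $\Sigma$ whose tangential part has norm at most $1/4$. Consider the maps $y\mapsto y+u(y)\nu(y)$ with $\|u\|_\infty+\mathrm{Lip}(u)\le\varepsilon$ that enclose an admissible region $E_u$. For small $\varepsilon$ they satisfy Assumption 2(i). They form a convex set, because the region enclosed by a convex combination of $u$ and $u'$ lies between $E_u\cap E_{u'}$ and $E_u\cup E_{u'}$.

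Split a linear map $P:T_y\Sigma\to\mathbb R^d$ into its tangential and normal parts $P_\parallel,P_\perp$. At the inclusion map, the Hessian of the Jacobian is
$$|P_\perp|^2+(\operatorname{tr}P_\parallel)^2-\operatorname{tr}(P_\parallel^2)\ \ge\ |P|^2-2|P_\parallel|^2 .$$
Near the inclusion it is therefore at least $\frac12|P|^2-2|P_\parallel|^2$. For $P=\nabla((u-u')\nu)$ we have $|P_\parallel|\le\frac14|P|+C|u-u'|$. The Hessian is then at least $\frac14|P|^2-C|u-u'|^2$, which gives Assumption 2(ii).

*Step 3: finitely many charts suffice.* The set of all minimizers, over all $h\in\mathcal F$, is $L^1$-compact. Indeed, their perimeters are bounded, $\mathcal F$ is compact in the sup norm, $\Theta$ is continuous, and the weighted perimeter is lower semicontinuous.

Let minimizers $E_i$ converge to $E$. By the cited theorem, for large $i$ each short segment $\{y+a\nu(y)\}$ starts inside $E_i$, ends outside it, and crosses $\partial E_i$ only transversally and outward. It therefore crosses exactly once, at $a=u_i(y)$, and $u_i\to0$ in $C^1$. Thus the chart of $E$ contains all minimizers in an $L^1$-neighborhood of $E$. A finite subcover proves the lemma. ∎

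## B Proofs of the Results in Section 3

Fix a smooth $\chi:\mathbb R^q\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Put $\psi(z)=z_1\chi(z)$, and let $e_1$ be the first coordinate vector of $\mathbb R^q$. Below, $\kappa\in(0,1)$ is a small constant.

We use the usual testing bound. Suppose two priors induce mixtures whose total variation distance tends to zero, and their values of $\Theta$ are separated by a gap $\Delta$ with probability tending to one. Then $\mathsf R_n^{\rm val}\ge(1/4-o(1))\Delta$.

### B.1 The bound $\rho_n$ when $s\ge2$

Let $b=b_0$, so that $nb^{2s+q}=\log n$. Choose $N\asymp b^{-q}$ points $z^k\in[0,1]^q$ that are $5b$-separated. Put
$$h_k(y,z)=1-\kappa b^s\chi((z-z^k)/b)\in\mathcal F .$$
Every graph has area at least one, so $\Theta(h_k)=1-\kappa b^s$ and $\Theta(1)=1$.

Let $D_k$ be the likelihood ratio of $h_k$ against $h\equiv1$, and let $\mathbb E_0$ refer to $h\equiv1$. Then
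$$\mathbb E_0D_kD_l=\big(\mathbb E\,e^{(1-h_k(X))(1-h_l(X))}\big)^n .$$
This equals one for $k\ne l$ and is at most $n^{C\kappa^2}$ for $k=l$. For small $\kappa$, the uniform mixture therefore has $\chi^2$-divergence at most $n^{C\kappa^2}/N\to0$. Hence $\mathsf R_n^{\rm val}\ge c\rho_n$.

Under the uniform prior, the largest posterior weight $\varpi$ satisfies
$$\mathbb E\varpi=N^{-1}\mathbb E_0\max_kD_k\le(n^{C\kappa^2}/N)^{1/2}\to0 .$$
The posterior mean of $h_0$ is everywhere at least $1-\kappa b^s\varpi$. Every selection rule thus has Bayes regret at least $\kappa b^s(1-o(1))$, and $\mathsf R_n^{\rm reg}\ge c\rho_n$.

### B.2 A family of local perturbations

Take either $j=J$, or $j=0$ with $s<2$. Put $b=b_j$, $\ell=1/\lceil1/\ell_j\rceil$ and $\eta=\ell b^{s-1}$. Then
$$b\le2\ell,\qquad nb^{2s+q}\ell^m\le1,\qquad\ell\eta\le b,\qquad\eta\to0 .$$
The two choices give $\eta^2\asymp n^{-2s/(2s+d)}$ and $\eta^2\asymp\rho_n$, respectively. By Section B.1, it remains to prove the bound $c\eta^2$ for the regret and the bound $c\eta^2/\log^4n$ for the value.

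Divide $Q$ into $N=\ell^{-m}\le Cn$ cubes $Q_k$. Let $\phi\in C_c^\infty((0,1)^m)$ be nonzero with $|\phi|\le1$, and let $\phi_k$ be its copy on $Q_k$. For a point $z^\circ$ and $\omega\in[-1,1]^N$, define
$$h_\omega:=1-\sum_k\omega_kg_k,\qquad g_k(y,z):=\kappa b^s\phi_k(y)\,\psi\big((z-z^\circ)/b\big).$$
The $g_k$ have disjoint supports, and their derivatives of order $i$ are $O(\kappa b^{s-i})$. Hence $h_\omega\in\mathcal F$ for small $\kappa$.

Given $\alpha_k\in\{0,\omega_k\}$, consider the graph of
$$u=z^\circ+\varepsilon\kappa\ell\eta\sum_k\alpha_k\phi_k\,e_1,\qquad\varepsilon:=\min\{1,\|\phi\|^2/\|\nabla\phi\|^2\}.$$
Its slope is $O(\eta)$, and $|u-z^\circ|\le b$. On $Q_k$ we therefore have $h_\omega(y,u)=1-\varepsilon\kappa^2\eta^2\alpha_k^2\phi_k^2$ and $\mathcal J\le1+|\nabla u|^2/2$. If $u$ takes values in $[0,1]^q$, integration gives
$$\Theta(h_\omega)\le1-c_1\kappa^2\eta^2\,\frac1N\sum_k\alpha_k^2,\qquad c_1:=\varepsilon\|\phi\|^2/2.\tag6$$

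The likelihood ratio of $h_\omega$ against $h\equiv1$ is $\prod_k\exp(\omega_kZ_k-\omega_k^2V_k/2)$, where
$$Z_k=\sum_ig_k(X_i)(1-Y_i),\qquad V_k=\sum_ig_k(X_i)^2,\qquad\mathbb EV_k\le C\kappa^2 .$$
Given the design and $\omega$, the $Z_k$ are independent with laws $\mathcal N(\omega_kV_k,V_k)$.

**Proof of Theorem 1.** Let $z^\circ$ be the center of $[0,1]^q$, choose $\phi$ with $\int\phi=0$, and let the $\omega_k$ be independent random signs. By (6), $\Theta(h_\omega)\le1-c_1\kappa^2\eta^2$. The posterior means are $\bar\omega_k=\tanh Z_k$, and
$$\mathbb E\bar\omega_k^2\le\mathbb E|Z_k|\le\mathbb E(V_k+\sqrt{V_k})\le C\kappa .$$

For any admissible $u$ we have $\mathcal J\ge(1+|\nabla u|^2)^{1/2}\ge1+c|\nabla u|^2$. Since $\int\phi_k=0$, the Poincaré inequality gives
$$\Big|\int_{Q_k}g_k(y,u(y))\,dy\Big|\le C\kappa\eta\int_{Q_k}|\nabla u| .$$
Using $h_{\bar\omega}\ge1/2$, we obtain
$$L_u(h_{\bar\omega})\ge1+\sum_k\int_{Q_k}\big(c|\nabla u|^2-C\kappa\eta|\bar\omega_k||\nabla u|\big)\ge1-C\kappa^2\eta^2\frac1N\sum_k\bar\omega_k^2 .$$
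The cost is affine in $\omega$, so the posterior expected cost of a selected graph $\hat u$ is $L_{\hat u}(h_{\bar\omega})$. The Bayes regret is thus at least $\kappa^2\eta^2(c_1-C\kappa)$. Choosing $\kappa$ small proves the theorem. ∎

**Proof of Theorem 2.** Now take $z^\circ=0$ and $\phi\ge0$. If all $\omega_k\le0$, then $h_\omega\ge1$ on $Q\times[0,1]^q$, with equality at $z=0$. In that case $\Theta(h_\omega)=1$.

Let $M=\lceil\log n\rceil$ and $\tau=M^{-2}$. By the extremal property of Chebyshev polynomials, every polynomial $P$ of degree at most $M$ satisfies
$$|P(\tau)|\le\cosh\big(M\operatorname{arccosh}(1+2\tau)\big)\max_{[-1,0]}|P|\le4\max_{[-1,0]}|P|,$$
where we used $\operatorname{arccosh}(1+2\tau)\le2\sqrt\tau$. The Hahn–Banach theorem gives a signed measure $\mu=\mu_+-\mu_-$ on $[-1,0]$, of total variation at most four, with $\int P\,d\mu=P(\tau)$ for all such $P$.

The measures $\mu_+$ and $\delta_\tau+\mu_-$ have the same mass, which is at most four. Normalize them to probability measures $\nu_0$ and $\nu_1$. Their first $M$ moments agree, $\nu_0$ is supported on $[-1,0]$, and $\nu_1(\{\tau\})\ge1/4$.

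Under $\nu_0^{\otimes N}$ we have $\Theta(h_\omega)=1$. Under $\nu_1^{\otimes N}$, at least $N/8$ coordinates equal $\tau$ with probability tending to one. On that event, (6) with $\alpha_k=\omega_k\vee0$ gives
$$\Theta(h_\omega)\le1-c_1\kappa^2\eta^2\tau^2/8 .$$

It remains to compare the mixtures. Condition on the design and expand the $k$th likelihood factor in Hermite polynomials of $Z_k/\sqrt{V_k}$. (The factor is one if $V_k=0$.) Since the moments match, the squared $L^2$ distance under $h\equiv1$ between its two mixtures is at most
$$4\sum_{i>M}\frac{V_k^i}{i!}\le4e^{-4M}\exp(e^4V_k).$$
Because $g_k\to0$ uniformly, $\mathbb E\exp(e^4V_k)\le\exp(2e^4\,\mathbb EV_k)\le C$. Summing over the $N$ conditionally independent factors, the total variation distance is at most $CNe^{-2M}\to0$. The testing bound gives $\mathsf R_n^{\rm val}\ge c\eta^2/\log^4n$. ∎

### B.3 Proof of Proposition 1

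Let $z^\circ$ be a point of $b\mathbb Z^q$ nearest to the center of $[0,1]^q$.

*Approximation error.* By the tensor structure, $\bar K(z'):=\int K_1((y,0),(y',z'))\,dy'$ does not depend on $y$. It satisfies $\int\bar K=1$ and $\int z_1'^2\bar K=0$, so it is negative on some open set. Let $\zeta\ge0$ be a nonzero smooth function supported there, and take $h_0=1+\kappa b^s\zeta((z-z^\circ)/b)$. Then $\Theta(h_0)=1$, whereas the flat graph at height $z^\circ$ gives
$$\mathbb E\,\Theta(\hat h_b)\le\int_Q\Pi_bh_0(y,z^\circ)\,dy\le1-cb^s .$$

*Selection error.* Take $h_0\equiv1$, and put $\xi=\hat h_b-1$ and $\varsigma=(nb^d)^{-1/2}\le1$. On any ball of radius $b$, the function $\xi$ is a combination of boundedly many functions $\varphi(\cdot/b-k)$. Their coefficients are centered and have standard deviation $O(\varsigma)$. Hence the supremum of $|\xi|+b^2|\nabla^2\xi|$ over such a ball has expectation $O(\varsigma)$.

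Take $\phi\ge0$ as in Section B.2. For the lattice cubes of side $b$ inside $Q$, whose number is of order $b^{-m}$, put $\phi_k=\phi(\cdot/b-k)$ and
$$W_k:=b\int\phi_k(y)\,\partial_{z_1}\xi(y,z^\circ)\,dy=\frac1n\sum_i\frac{b^{-q}f\big((X_i-x_k)/b\big)Y_i}{p_0(X_i)} .$$
Here $x_k=(bk,z^\circ)$, and $f$ is a fixed bounded function with compact support. Polynomial reproduction gives $\int f=0$ and $\int z_1f=\int\phi>0$. Thus $W_k$ is centered and $\mathbb EW_k^2\asymp b^{2m}\varsigma^2$. Since $nb^d\ge1$, we also have $\mathbb EW_k^4\le C(\mathbb EW_k^2)^2$. Hölder's inequality then gives $\mathbb E|W_k|\ge cb^m\varsigma$.

For a small constant $\varepsilon$, the graph of $u=z^\circ-\varepsilon\varsigma b\sum_k\operatorname{sgn}(W_k)\phi_ke_1$ is admissible. A second-order Taylor expansion in $z_1$, together with $\mathcal J-1\le C\varepsilon^2\varsigma^2$, yields
$$\mathbb E\,\Theta(\hat h_b)\le\mathbb EL_u(\hat h_b)\le1-\varepsilon\varsigma\sum_k\mathbb E|W_k|+C\varepsilon^2\varsigma^2\le1-(c\varepsilon-C\varepsilon^2)\varsigma^2 .$$
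Choose $\varepsilon$ small. Combining the two bounds and minimizing over $b$ proves the proposition. ∎

## C Proofs of the Results in Section 4

**Proof of Lemma 3.** Let $n'=n/\lambda$. If $p_0$ is known, take $T(f)=n'^{-1}\sum_if(X_i)Y_i/p_0(X_i)$. This is unbiased. For $k\ge2$, the $k$th absolute moment of a summand is at most $k!\,C^k\|f\|_2^2\|f\|_\infty^{k-2}$. Bernstein's inequality gives the claim.

If $p_0$ is unknown, divide $\mathcal X$ into cubes of side comparable to $(\log^4n/n)^{1/d}$. Let $\check h$ be the least squares polynomial of degree $\lceil s\rceil-1$ on each cube, and put $T(f)=\int f\check h$. Each cube has expected count at least $c\log^2n$. Apply Bernstein's inequality to the entries of the block-diagonal empirical Gram matrix $\hat G$, formed in a Lebesgue-orthonormal basis. With probability at least $1-n^{-3}$, all its eigenvalues lie in $[c,C]$.

Condition on such a design. The fit reproduces polynomials and is bounded as an operator in the sup norm, so Taylor's theorem bounds its bias uniformly by $Ca_n$. If $\beta$ is the vector of inner products of $f$ with the basis, the noise in $T(f)$ is $\sum_iw_i\epsilon_i$ with
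$$\sum_iw_i^2=\beta^{\mathsf T}\hat G^{-1}\beta/n'\le C\|f\|_2^2/n' .$$
The sub-Gaussian tail bound completes the proof. ∎

**Lemma 5 (Representer Bounds).** *Let $\gamma,\gamma'$ belong to one chart, and put $w=\gamma-\gamma'$. Let $b$ be small and $e=\Pi_bh_0-h_0$. Then $\|v_{b,\gamma}\|_1\le C$, $\|v_{b,\gamma}\|_\infty\le Cb^{-q}$, $|L_\gamma(e)|\le Cb^s$, and*
$$\|v_{b,\gamma}-v_{b,\gamma'}\|_2\le Cb^{-q/2}\big(\|w\|/b+\|\nabla w\|\big),\tag7$$
$$|L_\gamma(e)-L_{\gamma'}(e)|\le Cb^s\big\{(\|w\|/b)^{s\wedge1}+\|\nabla w\|\big\}.\tag8$$

**Proof.** The kernel vanishes when $|x-x'|>Cb$, and $|K_b|+b|\nabla_xK_b|\le Cb^{-d}$. By Assumption 2(i), the set $U(x')$ of $y$ for which $\gamma(y)$ or $\gamma'(y)$ is within $Cb$ of $x'$ has measure at most $Cb^m$. These facts give the first two bounds. They also give
$$|v_{b,\gamma}(x')-v_{b,\gamma'}(x')|\le Cb^{-d}\int_{U(x')}\big(|w|/b+|\nabla w|\big)\,dy .$$
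Square this, apply the Cauchy–Schwarz inequality and integrate over $x'$. For each $y$, the set of $x'$ with $y\in U(x')$ has volume at most $Cb^d$. This proves (7).

Subtracting from $h_0$ its Taylor polynomial at $x$ does not change $e$. The kernel bounds then give, on $\mathcal X_0$,
$$|e(x)|\le Cb^s,\qquad|e(x)-e(x')|\le Cb^s(|x-x'|/b)^{s\wedge1}.$$
For $|x-x'|>b$, the second bound follows from the first. The remaining claims follow by integration, using Jensen's inequality and $|\mathcal J_\gamma-\mathcal J_{\gamma'}|\le C|\nabla w|$. ∎

**Proof of Proposition 2.** Put $\eta_j=\ell_jb_j^{s-1}$. Call the first argument of $T$ in (3) the root, and call the others links. The last link is assigned to level $J$. By Lemma 2, the difference $w$ of the two maps in a link of level $j$ satisfies
$$\|w\|\le2\sqrt t\,\ell_j,\qquad\|\nabla w\|\le C\sqrt t\le C\sqrt t\,\ell_j/b_j .\tag9$$

*Approximation error.* Decompose $L_\gamma(h_0)$ by the same telescoping sum as (3). The root contributes at most $C\rho_n$. By (8) and (9), a link of level $j$ contributes at most
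$$C\sqrt t\,\eta_j+C\,\mathbf 1\{s<1\}(\sqrt t\,\ell_j)^s .$$
When $s<1$, the second terms sum to at most $C(\sqrt t\,\ell_0)^s=C\rho_n(t/\rho_n)^{s/2}\le C\sqrt{t\rho_n}$.

*Stochastic error.* There are at most $e^{CH_0}$ roots. Apart from the last links, there are at most $e^{CH_j}$ links of level $j$. Apply Lemma 3 to each with $H=C'H_j$, where $C'$ is large. Since $H_j\ge\log n$, the failure probability at each level is at most $n^{-3}$.

The last links form an infinite family, so we treat them by linearity. Uniformly Lipschitz maps from $\Sigma$ to $\mathcal X_0$ have a sup-norm $b_J$-net of size $\exp(Cb_J^{-m})$ (Kolmogorov and Tikhomirov, 1959). The function $v_{b_J,\gamma}$ is a combination of the functions $\varphi(\cdot/b_J-k)$ supported within $Cb_J$ of the image of the nearest net point. There are at most $Cb_J^{-m}$ of these, and $b_J^{-m}\asymp H_J$. Every last link therefore lies in one of $e^{CH_J}$ fixed subspaces of dimension at most $CH_J$.

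In each subspace, take a $1/2$-net of the unit sphere of the norm $\mathcal N_{C'H_J}$ with at most $5^{CH_J}$ points. Apply Lemma 3 to all these points. By linearity, its bound extends to all the subspaces with an extra factor of two, again with failure probability at most $n^{-3}$.

Now use $H_j/n=b_j^{2s+q}$. By Lemma 5, a root $f$ has $\|f\|_2\le Cb_0^{-q/2}$, so $\mathcal N_{C'H_0}(f)\le C(\rho_n+a_n)$. By (7) and (9), a link $f$ of level $j$ has
$$\mathcal N_{C'H_j}(f)\le C\big(\sqrt t\,\eta_j+b_j^{2s}+a_n\big).$$

*Summation.* With probability at least $1-n^{-2}$, the total error is uniformly at most
$$C\lambda\Big(\sqrt{t\rho_n}+\sqrt t\sum_{j=0}^J\eta_j+b_*^{2s}+a_n\log n\Big).\tag{10}$$
The sequence $\eta_j$ is geometric with ratio $2^{(s(m-2)-d)/(2s+q)}$. Its endpoints satisfy $\eta_0\le\sqrt{\rho_n}$ and $\eta_J\asymp b_*^s$. There are three cases.

- If $s(m-2)\ne d$, the sum is at most $C\sqrt{r_n}$.
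- If $s(m-2)=d$ and $s>2$, it is at most $Cb_0^{s-1}\log n\le C\sqrt{\rho_n}$.
- If $s(m-2)=d$ and $s\le2$, it is at most $C\sqrt{r_n}\log n$.

In every case $\sum_j\eta_j\le C\sqrt{\bar r_n}$. If $p_0$ is unknown, Assumption 3 gives $m^*<2s$, and hence $a_n\log n=o(r_n)$. Since $b_*^{2s}\le r_n\le\sqrt{t\bar r_n}$, the bound (10) proves the proposition. ∎

**Proof of Theorem 3.** Areas of admissible sets are uniformly bounded, so $L_\gamma$ and $\Theta$ are uniformly Lipschitz in the sup norm. Hence a minimizer $\gamma^\circ$ of $L_\gamma(h_0)$ over $\mathcal G_n$ has regret at most $C/n$. Since $nr_n\to\infty$, this is at most $t_0/16$.

At stage $k$ we have $\lambda\le4(k+1)^2$. Choose $B$ so large that, for every $k\ge0$,
$$4C_0(k+1)^2\sqrt{2t_k\bar r_n}=4\sqrt2\,C_0(k+1)^22^{-k}B^{-1/2}\,t_k\le t_k/32 .$$
We show by downward induction that $\gamma^\circ\in\mathcal A_k\subset S_{t_k}(h_0)$, with failure probability at most $n^{-2}$ per stage. This holds at $k=\bar k$.

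Suppose it holds at stage $k$. The element of $\mathcal F_n$ nearest to $h_0$ then qualifies as a pilot, so the procedure does not stop. The chosen pilot depends only on earlier subsamples. Conditionally on them, Proposition 2 gives
$$|\hat L_\gamma-L_\gamma(h_0)|\le t_k/32\quad\text{for all }\gamma\in\mathcal A_k .$$
Consequently $\hat L_{\gamma^\circ}\le\min_{\mathcal A_k}\hat L+t_k/16$, so $\gamma^\circ$ survives. Every survivor has regret at most $t_k/8+t_k/16+t_k/16=t_k/4$. This completes the induction.

At the last stage, the regret of $\hat\gamma$ and the error of $\hat\theta$ are both at most $t_0=B\bar r_n$. The total failure probability is $O(n^{-2}\log n)$ and both losses are bounded, which proves the upper bound. The two-sided bounds follow from Theorems 1 and 2. ∎

**Proof of Corollary 1.** The upper bounds follow from Lemma 4 and Theorem 3.

For the lower bound, use the functions and priors from the proof of Theorem 2. If all $\omega_k\le0$, then $h_\omega\ge1$ outside $\operatorname{int}\Omega_0$ and $h_\omega=1$ on $\partial\Omega_0$. A convex body has the least perimeter among the bounded sets containing it, so $\Theta(h_\omega)=\mathrm{Per}(\Omega_0)$. Attaching to $\Omega_0$ the region under the competitor graph gives (6) with $\mathrm{Per}(\Omega_0)$ in place of $1$. The rest of that proof is unchanged. It gives the bound $c\,n^{-2s/(2s+d)}/\log^4n$ for all $s$, and the bound $c\rho_n/\log^4n$ for $s<2$.

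For $s\ge2$, we use the two-point construction of Chen and Gao (2025). Compare $h\equiv1$ with $1-\kappa b^s\chi(z/b)$, where $b=n^{-1/(2s+1)}$. The Kullback–Leibler divergence between the two samples is at most $C\kappa^2$. Testing the second function on $\partial\Omega_0$ shows that the values of $\Theta$ differ by at least $\kappa b^s$. Le Cam's bound gives $\mathsf R_n^{\rm val}\ge cb^s\ge c\rho_n/\log n$. ∎
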